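# THE OPTIMAL HISTOGRAM WITH CONVEX BINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every bivariate $C^2$ density we find an exact asymptotic formula for the smallest MISE on a square, among all histograms with convex bins chosen independently of the counted sample. The formula involves the curvature of the level lines and one universal constant, which we determine to within 5%. A plug-in rule attains the minimum. Centrally symmetric bins, including lattice hexagons, are strictly worse than trapezoids. In dimension $d\ge3$ we obtain the formula and the plug-in rule for tree partitions and densities with convex level sets, and show that parallelepipeds lose a factor of order $d$.

2020 *Mathematics Subject Classification*: 62G07, 62G20, 41A60, 41A63, 52C20.

*Key words and phrases*: histogram, MISE, convex partition, asymptotic constant, bin shape, plug-in rule.

**1. Histograms.** A plug-in rule for a histogram starts from an asymptotic formula for the mean integrated square error (MISE); see [12], [13]. For a square grid with mesh $h$ in the plane the leading terms are $1/(nh^2)+h^2\theta_1$, where $\theta_1=\frac1{12}\int|\nabla f|^2$. Dziedziul and Paluszek [4] estimate $\theta_1$, treat the corresponding constants of box-spline histograms, and point out that a hexagonal lattice may replace the square one. We ask how small the MISE can be when every bin may be chosen freely, subject only to convexity, and whether this minimum can be reached from the data.

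In Section 1 we define a model problem and give three examples. Section 2 contains the asymptotic formula. Its lower bound depends on a stability theorem for packings, which is proved in Section 3. In Section 4 we choose the bins from the data. In Section 5 we bound the universal constant and compare shapes of bins.

Scott [11] found that hexagons improve on squares by about 2%. Hüsemann and Terrell [6] optimized the parameters of bivariate grids, and Kogure [8] studied optimal variable cells on the line. In the plane, regular grids give the order $n^{-1/2}$.

Approximation theory shows that thin cells along level sets do better. Kochurov [7] for $d=2$ and Davydov [2] for all $d$ proved that piecewise constants on $N$ convex cells approximate with order $N^{-2/(d+1)}$. This is also the saturation order; see [2], [3] and the references there. These results suggest the rate $n^{-4/(d+5)}$, and we claim no novelty for that exponent. They determine only the order of the error.

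Our formula, and Corollary 2.3 for the approximation problem, give the limit itself. They are modelled on the theorems of Zador [14] and Gruber [5] on quantization, and of Mirebeau [9] on finite elements. The new difficulty is that convex bins may be arbitrarily long, so that cutting a partition into local pieces may multiply the number of bins without bound.

A *body* is a compact convex subset of $\mathbb R^d$, $d\ge2$, with nonempty interior. A *packing* of a body $B$ is a finite family of bodies in $B$ with disjoint interiors. A *partition* is a packing that covers $B$. A *tree partition* is obtained from $\{B\}$ by repeatedly cutting one member by a hyperplane. We call a partition *admissible* if

- $d=2$ and it is arbitrary, or
- $d\ge3$ and it is a tree partition.

Admissibility is preserved by affine maps and by restriction to a smaller body.

Write $|C|$ for the volume of $C$ and $\varphi_C$ for the mean of $\varphi$ on $C$, and put
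$$V(\varphi,C)=\int_C(\varphi-\varphi_C)^2,\qquad \sigma(\varphi,C)=\big(V(\varphi,C)/|C|\big)^{1/2}.$$
For every packing $\mathcal P$ of $C$ we have $\sum_{P\in\mathcal P}V(\varphi,P)\le V(\varphi,C)$. The letter $c$ denotes positive constants that may change from line to line.

Let $\Omega$ be a closed cube and let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. A partition $\Delta$ of $\Omega$ defines the histogram $f_{\Delta,n}$, equal to $\#\{i:X_i\in C\}/(n|C|)$ on $C\in\Delta$. Its error is
$$\mathrm{MISE}(f,\Delta)=E\int_\Omega(f_{\Delta,n}-f)^2=\sum_{C\in\Delta}V(f,C)+\frac1n\sum_{C\in\Delta}\big(f_C-|C|f_C^2\big).\tag{1}$$

In the model problem we write $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and
$$u(x,y)=y-\tfrac12|x|^2,\qquad \operatorname{cost}(C)=V(u,C)+1.$$
The maps
$$T_{a,b}(x,y)=(x+a,\ y+a\cdot x+b)$$
preserve volume and change $u$ by a constant, so they preserve cost. With $B_R=[0,R]^{d-1}\times[0,R^2]$ we define
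$$\gamma_d=\inf\Big\{\frac1{|B_R|}\sum_{C\in\Delta}\operatorname{cost}(C):\ R>0,\ \Delta\text{ an admissible partition of }B_R\Big\}.\tag{2}$$

EXAMPLE 1. *Boxes.* Images of $[-l/2,l/2]^{d-1}\times[-t/2,t/2]$ under the maps $T_{a,b}$, stacked in columns, tile $\mathbb R^d$.

EXAMPLE 2. *Trapezoids.* Let $d=2$, $L>m>0$, $a=L+m$ and $b=L-m$. Consider the trapezoid with vertices $(\pm L,0)$ and $(\pm m,-ab)$. For integers $i\equiv j\pmod 2$ let
$$\ell_{i,j}(x)=\tfrac12iab+jax-\tfrac12j^2a^2.$$
Let $E_i$ equal $\ell_{i,j}$ on $|x-ja|\le L$ when $j\equiv i$, and $\ell_{i-1,j}$ on $|x-ja|\le m$ when $j\not\equiv i$. These segments join up to form a convex broken line. The region between $E_{i-1}$ and $E_i$ is a row of images of our trapezoid under maps $T_{ja,\cdot}$. The rows tile the plane like fish scales.

EXAMPLE 3. *Random peeling.* Given finitely many pairs $(a,t)\in\mathbb R^{d-1}\times\mathbb R$, remove from $B_R$ the half-spaces
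$$H_{a,t}=\{u\le t-\tfrac12|x-a|^2\}$$
in order of increasing $t$. The parts removed and the remainder form a tree partition. We shall take the pairs from a Poisson process.

**2. Asymptotic formula for MISE.** Throughout, $f$ is of class $C^2$ in a neighbourhood of $\Omega$. Put
$$\mathcal Hf=\big|\nabla f^{\top}\operatorname{adj}(D^2f)\,\nabla f\big|.$$
Where $\nabla f\ne0$, this is $|\nabla f|^{d+1}$ times the absolute Gauss curvature of the level set. In the plane, $\mathcal Hf=|f_1^2f_{22}-2f_1f_2f_{12}+f_2^2f_{11}|$. We assume:

(D) at every point of $\Omega$ with $\mathcal Hf>0$, the form $D^2f$ is definite on $\nabla f^\perp$.

For $d=2$ this holds for every $f$. For $d\ge3$ it holds if the sets $\{f\ge t\}$ are convex, for instance if $f$ is log-concave.

THEOREM 2.1. *Let $f$ be a density satisfying* (D). *Then*
$$\lim_{n\to\infty}n^{4/(d+5)}\inf_\Delta\mathrm{MISE}(f,\Delta)=\gamma_d\,I(f),\qquad I(f)=\int_\Omega(f^2\,\mathcal Hf)^{2/(d+5)},\tag{3}$$
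*where the infimum is over all admissible partitions of $\Omega$.*

By conditioning, the lower bound in (3) also applies to partitions that are random but independent of the counted sample.

We prove a weighted version. For a continuous function $\rho\ge0$ on $\Omega$ and $w>0$ put
$$\Lambda_w(C)=w^{-4}V(f,C)+w^{d+1}\rho_C,\qquad \Lambda_w(\Delta)=\sum_{C\in\Delta}\Lambda_w(C),\qquad s=(\rho^2\,\mathcal Hf)^{1/(d+5)}.$$

THEOREM 2.2. *If $f$ satisfies* (D), *then*
$$\lim_{w\to0}\ \inf_{\Delta\ \mathrm{admissible}}\Lambda_w(\Delta)=\gamma_d\int_\Omega s^2.$$
*For each $\eta>0$ this value is reached to within $\eta$, for all small $w$, by admissible partitions with $O(w^{-d-1})$ bins of diameter $O(w)$.*

Take $\rho=f$ and $w=n^{-1/(d+5)}$. By (1), $w^{-4}\mathrm{MISE}(f,\Delta)=\Lambda_w(\Delta)+O(w^{d+1})$ uniformly in $\Delta$. So Theorem 2.1 follows. The choice $\rho=1$ gives the sharp asymptotics for the $L^2$ approximation problem of [2], [3], [7].

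COROLLARY 2.3. *Let $f$ satisfy* (D), *and let $e_N$ be the infimum of $\sum_{C\in\Delta}V(f,C)$ over admissible partitions with at most $N$ bins. Then*
$$\lim_{N\to\infty}N^{4/(d+1)}e_N=\frac{d+1}4\Big(\frac{4\Gamma}{d+5}\Big)^{(d+5)/(d+1)},\qquad \Gamma=\gamma_d\int_\Omega(\mathcal Hf)^{2/(d+5)}.$$

*Proof.* Let $p=4/(d+5)$. By Theorem 2.2,
$$F(t):=\inf_N(e_N+tN)=(\Gamma+o(1))t^p\qquad(t\to0).$$
Let $N_t$ attain the infimum. Comparison with $F((1\pm\varepsilon)t)$ gives $N_t=(p\Gamma+o(1))t^{p-1}$, and hence $e_{N_t}=((1-p)\Gamma+o(1))t^p$. The claim follows since $e_N$ is monotone. ∎

For Theorem 2.2 we need two lemmas. The first says that a bin with small error is short and thin.

LEMMA 2.1. (a) *For every body $C$,*
$$\sup_{z,z'\in C}\big(|x-x'|^2+|u(z)-u(z')|\big)\le c\,\sigma(u,C).$$

(b) *Under* (D), *every interior point of $\Omega$ with $\mathcal Hf>0$ is the centre of a ball $U$ such that for all bodies $C\subset U$,*
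$$(\operatorname{diam}C)^2+\operatorname{osc}_Cf\le c\,\sigma(f,C).$$

*Proof.* Let $\bar z$ be the midpoint of $z$ and $z'$. In case (a),
$$|x-x'|^2=4(2u(\bar z)-u(z)-u(z')).$$
In case (b) we may assume, changing the sign of $f$, that the form in (D) is positive. Then $D^2f+\lambda\nabla f\nabla f^\top$ is positive definite at the given point for large $\lambda$. So $\exp(\lambda f)$ is strongly convex on some ball $U$. In both cases
$$\|z-z'\|^2\le c\big(|\varphi(z)-\varphi(\bar z)|+|\varphi(z')-\varphi(\bar z)|\big),$$
where $\varphi=u$ and $\|z\|=|x|$ in (a), and $\varphi=f$ and $\|z\|=|z|$ in (b).

Let $Z,Z'$ be independent and uniform in $C$. Their midpoint has density at most $2^d/|C|$. Hence $E\|Z-Z'\|^4\le c\,\sigma(\varphi,C)^2$.

For any seminorm, the distance between $Z$ and $Z'$ is at least half the diameter of $C$ with probability at least $4^{-2d}$. To see this, shrink $C$ by the factor $1/4$ towards each end of a diameter. This gives the bound for the diameter.

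Consequently, $\varphi$ differs on $C$ from an affine function $\ell$ by at most $c\,\sigma(\varphi,C)$. The same observation, applied to $|\ell(Z)-\ell(Z')|$, bounds the oscillation of $\ell$, and so that of $\varphi$. ∎

Divide $\Omega$ into congruent cubes $S$ with side between $r/2$ and $r$, where $r=w^{3/4}$. Let $z_0$ be the centre of $S$ and $g=|\nabla f(z_0)|$. If $g>0$, choose orthonormal coordinates $(x,y)$ with the $y$-axis along $\nabla f(z_0)$ and with $D_x^2f(z_0)=-\operatorname{diag}(\kappa_1,\dots,\kappa_{d-1})$. Then $\mathcal Hf(z_0)=g^2\prod|\kappa_i|$.

LEMMA 2.2. *Fix $\varepsilon>0$ and suppose $g\ge\varepsilon$. Let $a_1,\dots,a_{d-1},b$ lie in a fixed compact subset of $(0,\infty)$, and let $Q=\prod[0,a_i]\times[0,b]$. There is a tree partition of $S$, each member of which lies in a parallelepiped $T(Q)$, called its frame, such that, uniformly in $S$ as $w\to0$:*

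(i) *$T$ is affine with Jacobian $w^{d+1}$, $|Tz-Tz'|\ge w|x-x'|$, and on $Q$*
$$f\circ T=\mathrm{const}+w^2\Big(gy-\tfrac12\sum\kappa_ix_i^2+o(1)\Big);$$

(ii) *the frames have diameter $O(w)$ and total volume $(1+o(1))|S|$, and the members that coincide with their frames have total volume $(1-o(1))|S|$.*

*Proof.* Cut space into rectangular blocks with sides $a_iw$ in the $x$-directions and $w^{3/2}$ in the $y$-direction. Consider a block meeting $S$, with lowest corner $z_1$. We have $\nabla_xf(z_1)=O(r)$ and $f_y(z_1)=g+O(r)$. For $j\in\mathbb Z$ put
$$T(x,y)=z_1+\big(wx,\ w^2(y+jb)-w\,\nabla_xf(z_1)\cdot x/g\big).$$
The sets $T(Q)$ tile the column containing the block. Intersect them with the block and with $S$, and keep the intersections with nonempty interior. Doing this for all blocks gives a tree partition.

Each frame has height $O(rw)=o(w^{3/2})$, and each block has diameter $O(w)=o(r)$. This proves (ii).

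For (i), expand $f$ at $z_1$. The increments are $O(w)$ in $x$ and $O(w^{3/2})$ in $y$. Replacing $f_y(z_1)$ by $g$ costs $O(rw^{3/2})=o(w^2)$. The second order terms involving $y$ are $O(w^{5/2})$. Finally, $D^2f$ is uniformly continuous. ∎

Call $S$ *regular* if $\rho(z_0)$, $g$ and all $|\kappa_i|$ are at least $\varepsilon$. By (D) the $\kappa_i$ then have the same sign. Replacing $f$ by $-f$ on $S$ if necessary, we take them positive. Fix $R$, write $s=s(z_0)$, and apply Lemma 2.2 with
$$a_i=R(s/\kappa_i)^{1/2},\qquad b=R^2s/g.$$
After rescaling the axes, each frame is $A(B_R)$ for an affine map $A$ with
$$f\circ A=\mathrm{const}+w^2s\,(u+o(1)),\qquad |\det A|=w^{d+1}\rho(z_0)/s^2.\tag{4}$$
Since $\operatorname{cost}(C)\ge1$, it follows that, uniformly over bodies $C\subset B_R$ with $AC\subset S$,
$$\Lambda_w(AC)=(1+o(1))\,s^2\,|\det A|\,\operatorname{cost}(C).\tag{5}$$

*Proof of Theorem 2.2. Upper bound.* Choose $R$ and an admissible partition $\Delta_0$ of $B_R$ with total cost at most $(\gamma_d+\eta)|B_R|$. In a regular cube, subdivide each member of the partition of Lemma 2.2 by $A(\Delta_0)$. Cost does not increase under restriction. So by (5) and (ii), the cube contributes at most $(\gamma_d+\eta+o(1))s(z_0)^2|S|$.

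If $S$ is not regular but $g\ge\varepsilon$, use the members from Lemma 2.2 as bins. Their contribution per unit volume is at most
$$\Big(gb+\tfrac12\sum|\kappa_i|a_i^2\Big)^2+\frac{\rho(z_0)}{b\prod a_i}+o(1).$$
If $\rho(z_0)<\varepsilon$, take all $a_i$ and $b$ equal to $\varepsilon^{1/(2d)}$. If $|\kappa_j|<\varepsilon$, take $a_j=\varepsilon^{-1/4}$ and all the other parameters equal to $\varepsilon^{1/(8d)}$. In both cases the expression is at most $c\varepsilon^{1/(4d)}+o(1)$.

If $g<\varepsilon$, divide $S$ into cubes with side of order $\varepsilon^{1/(4d)}w$. Cut each into slices of thickness $\varepsilon^{-1/2}w^2$, orthogonal to the gradient at its centre (in any direction if that gradient is zero). The oscillation of $f$ on a slice is at most $c\varepsilon^{1/(2d)}w^2$. There are at most $c\varepsilon^{1/4}w^{-d-1}$ slices per unit volume.

The resulting partition is admissible. It has $O(w^{-d-1})$ bins of diameter $O(w)$, and
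$$\limsup_{w\to0}\Lambda_w(\Delta)\le(\gamma_d+\eta)\int_\Omega s^2+c\varepsilon^{1/(4d)}.$$

*Lower bound.* Let $\Delta=\Delta_w$ be admissible with $\Lambda_w(\Delta)\le c$. By Vitali's theorem, finitely many disjoint closed balls as in Lemma 2.1(b), contained in $\{s>0\}\cap\operatorname{int}\Omega$, carry an arbitrarily large part of $\int s^2$. It therefore suffices to show, for one such ball $U$, that the bins contained in $U$ contribute at least $\gamma_d\int_Us^2-o(1)$. Fix $\varepsilon$ so that all cubes $S\subset U$ are regular.

Let $K\ge1$. Call a bin $C$ *small* if $C\cap U$ is a body and $\sigma(f,C\cap U)\le K^2w^2$. The other bins cover a part of $U$ of volume at most $cK^{-4}$.

Let $K_1=c_1K$, where $c_1$ is a large constant. For $R>(d+1)K_1$ put
$$R'=R-(d+1)K_1,\qquad B'=T_{(K_1,\dots,K_1),\,K_1R}(B_{R'}).$$
Then $B'\subset[K_1,R-K_1]^{d-1}\times[K_1R,R^2-K_1R]$.

Consider a frame $A(B_R)$ that is a member of the partition of a cube $S\subset U$. Suppose $Az$ and $Az'$ lie in this frame and in the same small bin. By Lemma 2.1(b), (i) and (4),
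$$|x-x'|\le cK,\qquad |u(z)-u(z')|\le cK^2,\qquad\text{and hence}\qquad |y-y'|\le cKR.$$
So, if $c_1$ is large, a small bin that meets $A(B')$ cannot meet the boundary of the frame. It is therefore contained in the frame.

We now use Theorem 3.1 below, which provides $M$ and $R_0$ for a given $\eta$. Suppose $R'\ge R_0$. Apply that theorem to the restrictions to $B'$ of the sets $A^{-1}C$, with $C$ small. By (5), the bins inside the frame contribute at least
$$(1-o(1))\,s^2|\det A|\,\big((\gamma_d-\eta)|B'|-M|W|\big),$$
where $W$ is the part of $B'$ not covered by these sets. Summing over the frames, we get in the limit the lower bound
$$(\gamma_d-\eta)(R'/R)^{d+1}\int_Us^2-cMK^{-4}.$$
Let $R\to\infty$, then $K\to\infty$, then $\eta\to0$. ∎

REMARK 1. Suppose $\operatorname{cost}(C)\ge\lambda|C|$ for all bodies in an affine invariant class. Let the bins belong to this class, apart from a family of total volume $o(1)$. In the last step we may then apply this inequality to the whole sets $A^{-1}C$ instead of using Theorem 3.1. This gives
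$$\liminf_{n\to\infty} n^{4/(d+5)}\mathrm{MISE}(f,\Delta_n)\ge\lambda I(f).$$
Here the partitions need not be admissible.

**3. Packings and partitions.** The proof above discarded a small volume of bins. We must show that leaving small holes cannot lower the cost. The holes cannot simply be made into new bins, because each bin costs at least 1 however small it is.

THEOREM 3.1. *For every $\eta>0$ there are $M$ and $R_0$ with the following property. If $R\ge R_0$ and $\mathcal P$ is a subfamily of an admissible partition of $B_R$, then*
$$\sum_{C\in\mathcal P}\operatorname{cost}(C)+M\Big|B_R\setminus\bigcup\mathcal P\Big|\ge(\gamma_d-\eta)|B_R|.$$

It is essential that $M$ does not depend on $R$. For a fixed box in the plane the statement follows from compactness.

LEMMA 3.1. *Let $d=2$ and $L,\theta>0$. There is $M'$ such that every packing $\mathcal P$ of $B_L$ satisfies*
$$\sum_{C\in\mathcal P}\operatorname{cost}(C)+M'\Big|B_L\setminus\bigcup\mathcal P\Big|\ge(\gamma_2-\theta)|B_L|.$$

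*Proof.* Otherwise there are packings of total cost less than $(\gamma_2-\theta)|B_L|$ whose uncovered area tends to zero. Their cardinalities are bounded. By Blaschke's selection theorem [10], their members converge in the Hausdorff metric along a subsequence. The limits with nonempty interior form a partition of $B_L$, of total cost at most $(\gamma_2-\theta)|B_L|$. This contradicts (2). ∎

The next lemma cuts a planar packing into strips. The number of new pieces does not depend on how many strips the long members cross.

LEMMA 3.2. *Let $\mathcal G\cup\mathcal M$ be a packing of a planar body $B$, with uncovered area $\alpha$. Let $\ell$ be a nonzero linear functional whose oscillation on each member of $\mathcal G$ is at most $\delta\le1/4$. Then there are $\tau$ and a packing $\mathcal G'\cup\mathcal M'$ of $B$, each member of which lies in one of the strips $\{\tau+j\le\ell\le\tau+j+1\}$, $j\in\mathbb Z$, such that:*

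(i) *the members of $\mathcal G'$ are pieces of members of $\mathcal G$, and $\#\mathcal G'\le(1+3\delta)\#\mathcal G$;*

(ii) *$\#\mathcal M'\le4\#\mathcal M+6\delta\#\mathcal G+\nu$, where $\nu$ is the number of strips meeting $B$;*

(iii) *the uncovered area is at most $\alpha$, and $|\bigcup\mathcal G\setminus\bigcup\mathcal G'|\le\alpha/\delta$.*

*Proof.* The *collar* is the set where $\ell$ is within $\delta$ of $\tau+\mathbb Z$. By averaging over $\tau\in[0,1]$, we can choose $\tau$ so that at most $3\delta\#\mathcal G$ members of $\mathcal G$ meet the collar.

Cut all members along the boundaries of the strips. Call a piece *crossing* if it meets both boundary lines of its strip. No piece from $\mathcal G$ is crossing, and each member of $\mathcal M$ has at most two noncrossing pieces. So at most $6\delta\#\mathcal G+2\#\mathcal M$ noncrossing pieces meet the collar.

Fix a strip, and use affine coordinates $(t,h)$ in which it is $0\le t\le1$. Its crossing pieces are linearly ordered. They have the form
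$$\{p_i(t)\le h\le q_i(t)\},\qquad p_i\text{ convex},\quad q_i\text{ concave},\quad q_i\le p_{i+1}.$$
The *gap* between two consecutive crossing pieces lies in $B$, and its width $k=p_{i+1}-q_i$ is nonnegative and convex. A noncrossing piece that meets the interior of a gap lies in that gap.

Call a gap *idle* if no noncrossing piece lying in it meets the collar. Replace each maximal run of crossing pieces separated only by idle gaps with the single set
$$\{p_i(t)\le h\le q_j(t)\},$$
where $i$ and $j$ are the first and last indices of the run. This set is convex. Delete the pieces lying in the idle gaps.

Let $\mathcal G'$ consist of the surviving pieces from $\mathcal G$, and $\mathcal M'$ of all other members. In each strip the number of runs exceeds the number of non-idle gaps by at most one. This gives (i) and (ii). The uncovered area has not increased.

The part of an idle gap in the collar was uncovered. By convexity, $k(t)\le k(v)+k(1-v)$ for $0\le v\le\delta\le t\le1-\delta$. Therefore
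$$\int_\delta^{1-\delta}k\le\frac1\delta\Big(\int_0^\delta k+\int_{1-\delta}^1k\Big).$$
The deleted pieces lie outside the collar, so their total area is at most $\alpha/\delta$. ∎

*Proof of Theorem 3.1.* Suppose the theorem fails for some $\eta$. Then there are boxes $B=B_{R_i}$, $R_i\to\infty$, and families $\mathcal P_i$ with total cost at most $(\gamma_d-\eta)|B|$ and uncovered volume $o(|B|)$. Fix small numbers $\delta,\theta>0$. Below, $c$ depends only on $d$.

*Step 1. Separation of sizes.* Call $\sigma(u,C)^{1/2}$ the *size* of $C$. Thus $V(u,C)=(\text{size})^4|C|$. Let $\pi_i$ be the measure on $[0,\infty]$ that puts mass $\operatorname{cost}(C)/|B|$ at the size of each $C\in\mathcal P_i$. Passing to a subsequence, we may assume that $\pi_i$ converges weakly to a finite measure $\pi$.

Choose $K\ge1$ with $\pi([K,\infty))<\theta$. There are $K_i\to\infty$ such that $\pi_i([K,K_i])\le\theta$ for large $i$. Discard the members of size greater than $K_i$. The uncovered volume is still $o(|B|)$.

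Let $\mathcal G$ be the family of members of size less than $K$, and $\mathcal M$ the rest. Then
$$\#\mathcal M\le\theta|B|,\qquad \Big|B\setminus\bigcup\mathcal G\Big|\le(\theta K^{-4}+o(1))|B|.\tag{6}$$

*Step 2. A grid.* Put $L=c_0K/\delta$, where $c_0$ is a large constant. We shall cut $B$ first into columns $x\in\xi+[0,L]^{d-1}$, and then cut each column by level sets of $y-\xi\cdot x$ at spacing $L^2$. The offsets will be chosen below. Whatever they are, the complete cells of this grid are images of $B_L$ under maps $T_{a,b}$, and they fill a volume $(1-o(1))|B|$. On each cell the oscillation of $u$ is at most $cL^2$.

By Lemma 2.1(a), a member of $\mathcal G$ has width at most $\delta L$ in each $x$-direction. Since
$$y-\xi\cdot x=u+\tfrac12|x-\xi|^2-\tfrac12|\xi|^2,$$
the oscillation of $y-\xi\cdot x$ on its part in a column is at most $c(K^2+KL)\le\delta L^2$.

*Step 3. The case $d=2$.* Apply Lemma 3.2 in $B$ with $\ell=x/L$. Then apply it in each column with $\ell=(y-\xi x)/L^2$. The total number of strips is at most $c|B|/L^3\le c\delta|B|$. We obtain a packing $\mathcal G''\cup\mathcal M''$ that refines the grid and has uncovered area $o(|B|)$. It has at most $\#\mathcal G+c(\delta+\theta)|B|$ members.

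The sum of $V(u,\cdot)$ over $\mathcal G''$ is at most that over $\mathcal G$. By (6) and (iii), the members of $\mathcal M''$ have total area at most $(\theta K^{-4}+o(1))|B|$. So the sum of $V(u,\cdot)$ over those in complete cells is at most
$$cL^4(\theta K^{-4}+o(1))|B|=(c\theta\delta^{-4}+o(1))|B|.$$

Now apply Lemma 3.1 in each complete cell, sum, and let $i\to\infty$. The number $M'$ does not depend on $i$, so the uncovered area contributes nothing in the limit. We get
$$\gamma_d-\theta\le\gamma_d-\eta+c\delta+c\theta\delta^{-4}.\tag{7}$$

*Step 4. The case $d\ge3$.* By averaging, choose the offsets so that the grid cuts $\mathcal G$ into at most $(1+\delta)^d\#\mathcal G$ pieces. Restrict the underlying tree partition to a complete cell, and mark the pieces from $\mathcal G$.

Whenever one side of a cut contains no marked piece, omit that cut and extend the subsequent cuts of the other side across it. We obtain a tree partition of the cell in which each member $C$ contains exactly one marked piece $P$. It satisfies
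$$V(u,C)\le V(u,P)+cL^4|C\setminus P|.$$
A cell with no marked piece is left as a single bin; there are at most $c\delta|B|$ cells in all. Now (2) and (6) give (7) again.

Choosing first $\delta$ and then $\theta$ small contradicts (7). ∎

**4. Choice of bins from the data.** We use $m=\lceil n/\log n\rceil$ observations to choose the partition and count the remaining $n-m$. Let $\tilde f$ be the kernel estimator based on the first $m$ observations, with bandwidth $a=m^{-1/(d+4)}$. The kernel is a compactly supported $C^2$ density. Put $w=n^{-1/(d+5)}$, $\delta_n=a\log n$, and
$$\tilde\Lambda(\Delta)=\sum_{C\in\Delta}\big(w^{-4}V(\tilde f,C)+w^{d+1}(\tilde f_C+\delta_n)\big).$$

Let $\mathcal D_n$ be the set of admissible partitions with at most $n$ bins, all of diameter at most $w\log n$. It is nonempty for large $n$. For each number of bins it is separable in the Hausdorff metric, and $\tilde\Lambda$ is continuous on it. Fix a dense sequence in $\mathcal D_n$. Let $\hat\Delta$ be its first term for which $\tilde\Lambda$ is within $1/n$ of the infimum. Let $\hat f$ be the histogram of the last $n-m$ observations on $\hat\Delta$.

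THEOREM 4.1. *For every density $f$ that is $C^2$ near $\Omega$ and satisfies* (D),
$$\lim_{n\to\infty}n^{4/(d+5)}E\int_\Omega(\hat f-f)^2=\gamma_dI(f).$$

*Proof.* The lower bound follows from Theorem 2.1, because $\hat\Delta$ is independent of the counted observations and $n-m\sim n$.

The biases of $\tilde f$ and $\nabla\tilde f$ on $\Omega$ are $O(a)$. The summands of $\nabla\tilde f$ are $O(a^{-d-1})$ and have variance $O(a^{-d-2})$, and $ma^{d+4}=1$. Bernstein's inequality, applied on a net of polynomial size, shows that
$$\sup_\Omega\big(|\tilde f-f|+|\nabla\tilde f-\nabla f|\big)\le\delta_n\tag{8}$$
with probability $1-O(1/n)$. By (1), the MISE is bounded on $\mathcal D_n$. So the event where (8) fails is negligible.

Assume (8) and take $\rho=f$. On a bin of $\Delta\in\mathcal D_n$ the oscillation of $\tilde f-f$ is at most $\delta_nw\log n=o(w^2)$. Also $f\le\tilde f+\delta_n\le f+2\delta_n$. By the triangle inequality, uniformly on $\mathcal D_n$,
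$$\Lambda_w(\Delta)^{1/2}-o(1)\le\tilde\Lambda(\Delta)^{1/2}\le\big(\Lambda_w(\Delta)+2\delta_nw^{d+1}\#\Delta\big)^{1/2}+o(1).$$
Apply the left inequality to $\hat\Delta$. Apply the right one to the partitions from the last assertion of Theorem 2.2, which belong to $\mathcal D_n$ for large $n$. We get $\Lambda_w(\hat\Delta)\le\gamma_dI(f)+o(1)$, and (1) completes the proof. ∎

The rule needs no knowledge of $\gamma_d$ or of an optimal tiling. We make no claim about the computational cost of the minimization.

**5. The asymptotic constant.** Put
$$\lambda_d=\inf_C\frac{\operatorname{cost}(C)}{|C|},\qquad \beta_d=\frac{d+5}4\,\big(36\cdot180^{d-1}\big)^{-1/(d+5)},$$
where the infimum is over all bodies. Clearly $\lambda_d\le\gamma_d$.

THEOREM 5.1.

(a) $0.4368<\lambda_2\le\gamma_2<0.4582$.

(b) *Every centrally symmetric planar body satisfies* $\operatorname{cost}(C)>0.4738\,|C|$.

(c) *Every parallelepiped satisfies* $\operatorname{cost}(C)\ge\beta_d|C|$, *and* $\gamma_d\le\beta_d$.

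(d) *We have $\lambda_d>0$ for all $d$, and*
$$\frac1{4\pi^2e^2}\le\liminf_{d\to\infty}\lambda_d\le\limsup_{d\to\infty}\gamma_d\le\frac1{24e^2}.$$

*Proof.* In Examples 1 and 2, the tiles meeting $B_R$ lie in a box larger by $O(1)$ in $x$ and by $O(R)$ in $y$. Their restrictions form an admissible partition. So $\gamma_d\le\operatorname{cost}(C)/|C|$ for the corresponding tile $C$.

(a) The trapezoid of Example 2 has area $a^2b$. A uniform point in it has $y=a(r-L)$, where $r$ has density $2r/(ab)$ on $[m,L]$, and $x$ is uniform on $[-r,r]$ given $r$. Hence
$$\sigma(u,C)^2=\frac{Er^4}{45}+\operatorname{Var}\Big(ar-\frac{r^2}6\Big).$$
Direct integration gives
$$Er^4=\frac{a^4}{16}+\frac{5a^2b^2}{24}+\frac{b^4}{16},\qquad \operatorname{Var}\Big(ar-\frac{r^2}6\Big)=\frac{25a^2b^2}{432}-\frac{b^4}{45}.$$
Therefore
$$\frac{\operatorname{cost}(C)}{|C|}=\frac{a^4}{720}+\frac{a^2b^2}{16}-\frac{b^4}{48}+\frac1{a^2b}.$$
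For $m=1$ and $L=11/7$ this equals $0.4581\ldots$

For the lower bound, consider the caps $\{y\le p,\ u\ge p-t\}$. Such a cap has area $\frac{4\sqrt2}3t^{3/2}$ and $\sigma^2=\frac{12}{175}t^2$. Minimizing over $t$, we find that the least cost per unit area of a cap is
$$\tau^2=\frac74\Big(\frac{16}{175}\Big)^{3/7}\Big(\frac{4\sqrt2}3\Big)^{-4/7}>0.4368.$$
We show that no body does better. Translating $C$ in $y$, we may assume $u_C=0$. We must prove $\int_C(u^2-\tau^2)\ge-1$.

Define $\Psi(h)=0$ for $h\le-\tau$, and
$$\Psi(h)=\min\Big(0,\int_{-\tau}^h(v^2-\tau^2)\,dv\Big)\qquad\text{for }h>-\tau.$$
Then $\Psi\le0$, and $\Psi$ vanishes outside $[-\tau,2\tau]$. It is nonincreasing to the left of $\tau$ and nondecreasing to the right of $\tau$.

Let $h(x)$ be the value of $u$ on the upper boundary of $C$. The integral of $u^2-\tau^2$ over the vertical chord at $x$ is at least $\Psi(h(x))$.

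Let $h$ be maximal at $x_0$, and consider one side of $x_0$, say $x=x_0+r$ with $r\ge0$. The function $h(x_0+r)+r^2/2$ is concave with nonpositive initial slope, so it is nonincreasing. Let $r_0$ be the largest $r$ with $h(x_0+r)\ge\tau$, or $0$ if there is none. Put $p=\tau+r_0^2/2$. Then $p-r^2/2$ lies between $\tau$ and $h(x_0+r)$. Hence $\Psi(h(x_0+r))\ge\Psi(p-r^2/2)$. Adding the two sides of $x_0$, we obtain
$$\int_C(u^2-\tau^2)\ge\inf_{p\ge\tau}\int_{\mathbb R}\Psi(p-x^2/2)\,dx.$$
The last integral equals $\int_{-\tau}^p\Psi(h)\sqrt{2/(p-h)}\,dh$, which increases for $p\ge2\tau$. For $\tau\le p\le2\tau$ it is the integral of $u^2-\tau^2$ over the cap $\{y\le p,\ u\ge-\tau\}$. That is at least $-1$ by the definition of $\tau$.

(b) Using $T_{a,b}$, move the centre to the origin. By symmetry,
$$V(u,C)=\int_C\big(y^2+(x^2/2-t)^2\big)$$
for some $t\ge0$. For $\lambda>0$, integrating over the set where the integrand is less than $\lambda$ gives
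$$V(u,C)-\lambda|C|\ge-\frac43\int_{\mathbb R}\big(\lambda-(x^2/2-t)^2\big)_+^{3/2}dx\ge-\frac43\lambda^{7/4}\sup_{q\ge0}\int_{\mathbb R}\big(1-(x^2/2-q)^2\big)_+dx.$$
The last integral decreases for $q\ge1$. For $q\le1$ it equals $\frac{8\sqrt2}{15}(1+q)^{3/2}(3-2q)$, whose maximum is $8\sqrt3/5$. Hence $\operatorname{cost}(C)\ge\lambda|C|$ for $\lambda=(32\sqrt3/15)^{-4/7}>0.4738$.

(c) Let $C=A([-1/2,1/2]^d)$ and write $u(A\zeta)=\mathrm{const}+p\cdot\zeta-\frac12\zeta^\top N\zeta$. The matrix $N$ has rank $d-1$, with nonzero eigenvalues $\mu_i>0$. Since $\mathcal Hu=1$,
$$|C|^2=\mathcal H(u\circ A)\le|p|^2\prod\mu_i.$$
Moreover,
$$\sigma(u,C)^2=\frac{|p|^2}{12}+\sum_i\frac{N_{ii}^2}{720}+\sum_{i<j}\frac{N_{ij}^2}{144}\ge\frac{|p|^2}{12}+\sum_i\frac{\mu_i^2}{720}.$$
Apply the inequality of arithmetic and geometric means to two copies of $|p|^2/24$, the numbers $\mu_i^2/720$, and four copies of $1/(4|C|)$. This gives $\sigma(u,C)^2+1/|C|\ge\beta_d$. Equality holds in Example 1 when $t^2/24=l^4/720=1/(4l^{d-1}t)$.

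(d) For the lower bound we use a radial decomposition, as in [1]. Move the maximum point of $u$ on $C$ to the origin by a map $T_{a,b}$. Then $y\le0$ on $C$.

A uniform point $(X,Y)$ of $C$ has the form $t(X_1,Y_1)$, where $(X_1,Y_1)$ lies on the boundary and $t$ is independent of it, with density $d\,t^{d-1}$ on $[0,1]$. Both $\operatorname{Var}t$ and $\frac14\operatorname{Var}t^2$ are at least $(d+6)^{-2}$, and $\operatorname{Cov}(t,t^2)\ge0$. Conditioning on $(X_1,Y_1)$ gives
$$\sigma^2:=\sigma(u,C)^2\ge(d+6)^{-2}\big(EY^2+E|X|^4\big).$$
The entropy of $(X,Y)$ is $\log|C|$. Gaussian laws maximize entropy for given second moments, so
$$|C|\le\Big(\frac{2\pi e(d+6)\sigma}{d-1}\Big)^{(d-1)/2}\sqrt{2\pi e}\,(d+6)\sigma.$$
It follows that $\sigma^2+1/|C|$ is bounded away from zero for each $d$. If $2\pi e\sigma\le1-\varepsilon$, the right side tends to zero as $d\to\infty$. This proves the lower limit.

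For the upper limit we use a random construction, in the spirit of [14]. In Example 3 take a Poisson process with intensity $1/d$ on the set
$$a\in[-\sqrt R,R+\sqrt R]^{d-1},\qquad -R^{7/4}\le t+|a|^2/2\le R^2+R^{7/4}.$$
The expected number of bins is at most $(1/d+o(1))|B_R|$ as $R\to\infty$.

For $z\in B_R$ let $D(z)=t-u(z)$, where $H_{a,t}$ is the first half-space containing $z$, and let $D(z)=\infty$ if there is none. For large $R$ and $0\le v\le\sqrt R$,
$$P(D(z)>v)=\exp(-\nu_dv^q),\qquad q=\frac{d+1}2,\qquad \nu_d=\frac{\omega_{d-1}2^{(d-1)/2}}{dq},$$
where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$. Let $D$ have this Weibull law on the whole half-line.

Approximate $u$ by $t-ED$ on the bin cut off by $H_{a,t}$, and by $0$ on the remainder. The squared error is always $O(R^4)$, so the event $D(z)>\sqrt R$ is negligible. Taking expectations and letting $R\to\infty$ gives
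$$\gamma_d\le\frac1d+\operatorname{Var}D=\frac1d+\nu_d^{-2/q}\big(\Gamma(1+2/q)-\Gamma(1+1/q)^2\big).$$
As $d\to\infty$ we have $\nu_d^{1/q}\sim4\pi e/d$, and the bracket is asymptotic to $\pi^2/(6q^2)$. The limit is $1/(24e^2)$. ∎

By Remark 1, each lower bound in Theorem 5.1 is a lower bound for the MISE of histograms with such bins. In the plane the coefficients of $I(f)n^{-4/7}$ are as follows.

| Bins | Coefficient |
|---|---|
| parallelograms | at least $\beta_2=0.499\ldots$ |
| centrally symmetric, including lattice hexagons | more than $0.4738$ |
| trapezoids of Example 2 | $0.4581\ldots$ |
| arbitrary convex | more than $0.4368$ |

Thus, when $I(f)>0$, no histogram with centrally symmetric bins is asymptotically optimal, and the trapezoids are within 5% of the optimum.

Formula (4) gives their dimensions at regular points. With $w=n^{-1/7}$ and $s=(f^2\mathcal Hf)^{1/7}$, the parallel sides follow the level line and have lengths $2w\sqrt{s/|\kappa_1|}$ and $\frac{22}7w\sqrt{s/|\kappa_1|}$. The height is $\frac{72}{49}w^2s/|\nabla f|$. The longer side faces the centre of curvature.

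For the standard normal density and a large square we have $I(f)\approx0.315$. The trapezoids then give about $0.145\,n^{-4/7}$, against $0.163\,n^{-1/2}$ for the best square grid.

In high dimension $\beta_d\sim d/720$, while $\gamma_d$ stays bounded. So, under (D) and with $I(f)>0$, parallelepipeds lose a factor of order $d$. Arbitrary convex partitions can improve on trees by a factor of at most $\pi^2/6+o(1)$ as $d\to\infty$.

We have not determined the exact value of $\gamma_2$; we conjecture that it is attained by a tiling as in Example 2. For $d\ge3$ we do not know whether the limit (3) exists for arbitrary convex partitions, or without condition (D).
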